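# Uncoupled Dynamics and Approximate Nash Equilibrium: A Short Proof

Claude

*Autonomous unpublished manuscript*

#### Abstract

Hart and Mas-Colell showed that in finite games with observed actions and a given bound on payoffs, there are uncoupled stationary strategies of finite recall under which both the joint distribution of play and the period-by-period occurrence probabilities converge to a Nash $\varepsilon$-equilibrium. We give a short proof that involves no search. Each player cycles through his actions, and the time he spends on each one determines its frequency and also reveals his rounded payoff function. The limit then depends only on the game, but the recall is exponential in the number of action combinations. A second short proof keeps the recall of the same order as in the original and, like the original, lets the limit depend on the history.

*Journal of Economic Literature* Classification Numbers: C7, D83.

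*Keywords*: uncoupled dynamics, approximate Nash equilibrium, finite recall, Markov chain

## 1 Introduction

In uncoupled dynamics, a player may use his own payoff function and the actions he has observed, but nobody else's payoff function. Hart and Mas-Colell (2004, 2006) asked what such dynamics can achieve when the players look back only a fixed number of periods and have no calendar. Their main result, Theorem 5, gives a positive answer for finite games with bounded payoffs: the joint distribution of play can be made to converge almost surely to a Nash $\varepsilon$-equilibrium, and the occurrence probabilities can be made to converge to the same point.

Their proof, the only one we know of, combines a random search for a periodic pattern of play with random delays that desynchronize the players. The difficulty lies in making these two devices work together. The pattern must be uniquely recoverable from a delayed history, and the search must be able to leave every bad pattern without being mistaken for a delay.

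Our purpose is to prove the theorem without either step. Let each player go through his actions in cyclic order, staying with each for a long time. The *ratios* of these durations determine his mixed action. Their *remainders* modulo a fixed integer hardly affect the ratios, so they can carry a message, namely his rounded payoff function. He sends the right message whatever he believes about the others. After a bounded number of periods, therefore, everyone knows the rounded game and plays an agreed approximate equilibrium of it. A coin toss at the end of each stay desynchronizes the players.

Section 2 gives the definitions and the textbook facts that we use. Section 3 states the theorem, in a slightly stronger form, and contains its complete proof. The theorem asks only for finite recall, and the recall in this proof is long. Section 4 and the Appendix give a separate short argument for the original conclusion with recall of the original order. Section 5 compares the proofs and credits earlier work.

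## 2 The Setting

The players $i=1,\dots,N$ and their finite action sets $A^i$ are fixed, and $A:=A^1\times\dots\times A^N$. A *game* is a list $U=(u^1,\dots,u^N)$ of payoff functions $u^i:A\to\mathbb R$, extended multilinearly to mixed actions $x^i\in\Delta(A^i)$. It is *bounded by $M$* if $|u^i(a)|\le M$ for all $i$ and $a$. A profile $x=(x^1,\dots,x^N)$ is a *Nash $\varepsilon$-equilibrium* if each $x^i$ is an $\varepsilon$-best reply to $x^{-i}$, that is, if no player gains more than $\varepsilon$ by deviating.

A player with a single action always best-replies and can be deleted. We therefore assume that $|A^i|\ge2$ for all $i$, and we allow $N=1$.

The game is played in periods $t=1,2,\dots$, and the realized action combination $a(t)\in A$ is publicly observed. Given the past, the players randomize independently. An *uncoupled, $R$-recall, stationary strategy mapping* specifies the mixed action of player $i$ in every period $t>R$ as
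$$f^i\big(a(t-R),\dots,a(t-1);\,u^i\big),$$
where $f^i$ does not depend on $t$. The *initial history* $a(1),\dots,a(R)$ will be arbitrary. The *joint distribution of play* is
$$\Phi_t[a]:=\frac1t\,\big|\{1\le\tau\le t: a(\tau)=a\}\big|,\qquad a\in A.$$

We use the existence of a mixed equilibrium in every finite game (Nash 1951), and two facts about Markov chains (Norris 1997, Sections 1.7, 1.8 and 1.10). Call a finite chain *ergodic* if it is irreducible and aperiodic; equivalently, all sufficiently high powers of its transition matrix are strictly positive.

* **(M1)** An ergodic chain has a unique invariant distribution $\pi$. From any starting state, its distribution at time $t$ converges to $\pi$, and its empirical distribution converges almost surely to $\pi$.
* **(M2)** Finitely many independent ergodic chains together form an ergodic chain, whose invariant distribution is the product of theirs. (This follows at once from the characterization by positive powers.)

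## 3 Mixed Equilibria

**Theorem 1** *Given $M$ and $\varepsilon>0$, one can find an integer $R$ and an uncoupled, $R$-recall, stationary strategy mapping with the following property. Each game bounded by $M$ has a Nash $\varepsilon$-equilibrium $x$ such that, for every initial history and every $a\in A$,*
$$\lim_{t\to\infty}\Phi_t[a]=\prod_{i=1}^N x^i(a^i)\quad\text{almost surely},\tag{1}$$
*and*
$$\lim_{t\to\infty}\Pr[a(t)=a]=\prod_{i=1}^N x^i(a^i).\tag{2}$$

This contains Theorem 5 of Hart and Mas-Colell, where $x$ may depend on the realized history. Their 2004 version writes (2) as above, while their 2006 version conditions on the play up to an almost surely finite stopping time $T$. Theorem 1 gives both forms: our $x$ is not random, and since the initial history is arbitrary, one may take $T=R$.

**Proof.** Fix functions $v_1,\dots,v_Q:A\to\mathbb R$ such that every payoff function bounded by $M$ is within $\varepsilon/4$ of one of them in the maximum norm. The *type* $q^i\in\{1,\dots,Q\}$ of player $i$ is the index of the first such function for $u^i$. We start by assigning durations to actions.

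**Claim 1.** *For every $q\in\{1,\dots,Q\}^N$ there are positive integers $k^i_q(b)$, for all $i$ and $b\in A^i$, such that*
$$k^i_q(b)\equiv 2q^i \pmod{2Q},\tag{3}$$
*and such that the mixed actions*
$$x^i_q(b):=\frac{k^i_q(b)+\frac12}{\sum_{b'\in A^i}\big(k^i_q(b')+\frac12\big)}\tag{4}$$
*form a Nash $\varepsilon$-equilibrium of every game with type profile $q$.*

**Proof.** Let $y$ be a Nash equilibrium of the game $(v_{q^1},\dots,v_{q^N})$, and put
$$k^i_q(b):=2Q\lfloor n\,y^i(b)\rfloor+2q^i .$$
Then $x_q\to y$ as $n\to\infty$, so for large $n$ the profile $x_q$ is a Nash $\varepsilon/2$-equilibrium of that game. Changing the payoffs by at most $\varepsilon/4$ changes the gain from any deviation by at most $\varepsilon/2$. $\square$

Fix these finitely many integers once and for all. Let $L$ be an integer larger than all of them, and put $R:=3L$. Order each $A^i$ cyclically, and write $b^+$ for the successor of $b$.

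Player $j$ *switches* in period $t$ if $a^j(t)\ne a^j(t-1)$. A *run* of his is a maximal block of consecutive periods in which he plays the same action. His *announcement at time $\tau$* is read from the $2L+1$ periods preceding $\tau$, as follows. If he switched at least twice in periods $\tau-2L,\dots,\tau-1$, let $\ell$ be the length of the run between the last two of these switches. The announcement is then the element of $\{1,\dots,Q\}$ congruent to $\lfloor \ell/2\rfloor$ modulo $Q$. Otherwise the announcement is $1$.

Here is the strategy of player $i$ in period $t>R$. Suppose that his current run uses action $b$ and has lasted $s$ periods so far, so that it began in period $\tau=t-s$.

* If $s\ge L$, he plays $b^+$.
* If $s<L$, let $p$ consist of his own true type $p^i=q^i$ and the other players' announcements at time $\tau$, and let $k:=k^i_p(b)$. He plays $b$ if $s<k$, plays $b$ or $b^+$ with probability $1/2$ each if $s=k$, and plays $b^+$ if $s>k$.

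The rule looks back at most $(L-1)+(2L+1)=R$ periods, makes no use of the date, and depends on the game only through $q^i$. It is thus an uncoupled, $R$-recall, stationary strategy mapping. Note that $p$ and $k$ stay the same throughout a run. Hence a run that begins after period $R$ lasts $k$ or $k+1$ periods.

Now fix a game, with type profile $q$, and an initial history.

**Claim 2.** *From period $6L$ on, the current run of every player uses $p=q$.*

**Proof.** After period $R$, the first rule makes each player switch at least once in any $L$ consecutive periods. So if $\tau>R+2L=5L$, the announcement of player $j$ at time $\tau$ is read from a run that began after period $R$. That run has length $k$ or $k+1$, where $k\equiv2q^j\pmod{2Q}$ by (3), because $j$ always uses his own true type. His announcement is therefore $q^j$. Thus all runs that begin after period $5L$ use $p=q$, and every player has begun such a run by period $6L$. $\square$

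For $t\ge 6L$, let the *position* of player $i$ be $(b,s)$ if period $t$ is the $s$-th period of a run of action $b$. Write $k(b):=k^i_q(b)$. By Claim 2, his position moves as a Markov chain on $\{(b,s): b\in A^i,\ 1\le s\le k(b)+1\}$, with transitions
$$(b,s)\longrightarrow
\begin{cases}
(b,s+1) & \text{if } s<k(b),\\
(b,s+1)\text{ or }(b^+,1),\text{ each with probability }\tfrac12, & \text{if } s=k(b),\\
(b^+,1) & \text{if } s=k(b)+1.
\end{cases}$$
These transitions involve no other player, so, given the play up to period $6L$, the $N$ chains are independent.

Each chain is irreducible. It is also aperiodic, because a full round of the actions can take either $\sum_b k(b)$ or $\sum_b k(b)+1$ periods. Giving weight $1$ to the positions with $s\le k(b)$, and weight $1/2$ to those with $s=k(b)+1$, yields an invariant measure. The invariant probability of action $b$ is therefore $x^i_q(b)$, by (4).

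By (M2), the profile of positions is an ergodic chain, in which the invariant probability of playing $a$ is $\prod_i x^i_q(a^i)$. Whatever the positions in period $6L$, (M1) now gives (1) and (2) with $x=x_q$, which is a Nash $\varepsilon$-equilibrium by Claim 1. $\blacksquare$

## 4 Short Recall

The proof above has $R>Q\ge(4M/\varepsilon)^{|A|}$, whereas the construction of Hart and Mas-Colell has recall of order $M\sum_i|A^i|/\varepsilon$. This bound is not part of their statement, but it too has a short proof if, as in their theorem, the limit may depend on the history. Write $H_t:=(a(1),\dots,a(t))$.

**Proposition 2** *Given $M$ and $\varepsilon>0$, let $K\ge4M\sum_i|A^i|/\varepsilon$ be a positive integer and let $R:=4K+2$. There is an uncoupled, $R$-recall, stationary strategy mapping with the following property. For each game bounded by $M$ and each initial history, there are an almost surely finite stopping time $T$ and a Nash $\varepsilon$-equilibrium $x$, determined by $H_T$, such that for every $a\in A$ we have (1) and*
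$$\lim_{t\to\infty}\Pr[a(t)=a\mid H_T]=\prod_{i=1}^N x^i(a^i)\quad\text{almost surely}.\tag{5}$$

Here the players do search, but there is no periodic pattern to recognize. A player counts how often he used each action in the last $2K+1$ periods, halves the counts, and rounds down. When satisfied, he randomizes among all actions that preserve these numbers. The rounding leaves just enough freedom to make his play aperiodic. The proof, which is independent of Section 3, is in the Appendix.

## 5 Discussion and Comments

**(a) Comparison with the original proof.** Hart and Mas-Colell classify histories as exact, delayed or irregular, and prove that a delayed history determines its underlying pattern. They then divide the state space into four regions, identify the ergodic sets in one region, and construct an escape path from each of the other three. In Section 3, decoding is a division with remainder, and the transient phase ends by period $6L$ with certainty. What remains is one explicit chain per player, whose invariant distribution can be read off.

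**(b) Ideas taken from that proof.** Desynchronizing the players by a random one-period delay comes from Hart and Mas-Colell, who credit it to Benjamin Weiss. We also follow them in the last step, which obtains aperiodicity from two coprime return times and then passes to a product of independent chains. Proposition 2 keeps, in addition, their scheme of search and testing, in which a dissatisfied player breaks a public regularity and so frees everyone to randomize. Earlier use of random search to reach Nash equilibria is due to Foster and Young (2003).

**(c) Communication through play.** It is well known that players can find an approximate equilibrium by transmitting rounded payoffs; see Goldberg and Pastink (2014, Section 1.1). Hart and Mansour (2010) study uncoupled dynamics as communication protocols. Jaggard, Lutz, Schapira and Wright (2014) use patterns of actions to coordinate a bounded-recall search for pure equilibria from arbitrary initial states. Repeating one's data forever, so that initial errors disappear, is a familiar device in self-stabilizing systems (Dolev 2000). What Section 3 adds is the choice of durations in Claim 1, by which the runs serve at once as clock, message and mixed action.

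**(d) Scope.** The strategies of Section 3 reveal the rounded payoffs and rely on a common table of equilibria, fixed before the game is known. Uncoupledness permits this, but we do not offer these strategies as a model of natural learning. Those of Proposition 2 need no such table. Neither result asserts that the behavior probabilities $\Pr[a(t)=a\mid H_{t-1}]$ converge to a Nash $\varepsilon$-equilibrium. For small $\varepsilon$, no uncoupled, stationary, finite-recall mapping guarantees this in all games (Hart and Mas-Colell 2004, Theorem 6).

## Appendix: Proof of Proposition 2

Suppose that $|x^i(b)-y^i(b)|\le1/K$ for all $i$ and $b$. Changing one player's mixed action at a time shows that the payoffs at $x$ and $y$ differ by at most $M\sum_i|A^i|/K\le\varepsilon/4$. The same bound holds after any unilateral deviation. Hence, for such $x$ and $y$,
$$y\text{ is a Nash }\delta\text{-equilibrium}\ \Longrightarrow\ x\text{ is a Nash }(\delta+\varepsilon/2)\text{-equilibrium}.\tag{6}$$
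In particular, rounding an exact equilibrium gives a Nash $\varepsilon/2$-equilibrium $\bar y$ whose probabilities are multiples of $1/K$.

Put $W:=2K+1$, so that $R=2W$. The *window* of player $i$ at time $t$ is the word $(a^i(t-W+1),\dots,a^i(t))$. Its *label* $c^i(t)$ is the vector $(\lfloor n(b)/2\rfloor)_{b\in A^i}$, where $n(b)$ counts the occurrences of $b$ in the window. Player $i$ *accepts* a label profile $c$ if every $c^j$ has coordinate sum $K$ and $c^i/K$ is an $\varepsilon/2$-best reply to $c^{-i}/K$.

The *state* at time $t$ consists of the last $R$ action combinations. It is *calm* if $c(t-W)=\dots=c(t)$. Player $i$ acts in period $t+1$ as follows.

* If the state is calm and he accepts $c(t)$, he chooses uniformly among the actions that make $c^i(t+1)=c^i(t)$.
* Otherwise he is *free*, and chooses uniformly from $A^i$.

A player *recycles* when he plays the action that is about to leave his window. Recycling preserves his label, so the first rule is well defined, and recycling always has positive probability. The mapping is clearly uncoupled, $R$-recall and stationary.

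Call a state *settled* if it is calm and all players accept its label profile. Once the state is settled, it remains settled and the labels never change.

**Claim 3.** *From every state, a settled state is reached with positive probability.*

**Proof.** Every move described below has positive probability. First let everyone recycle for $W$ periods. The state is then calm, with some label profile $c$. If it is not settled, some player $i$ does not accept $c$, and he is free for as long as the label profile remains $c$.

Different constant windows have different labels, so there is an action $b\in A^i$ for which $(b,\dots,b)$ does not have label $c^i$. Let $i$ play $b$, and let the others recycle, until his label changes. This happens within $W$ periods, say at time $t$.

Since $c(t-1)\ne c(t)$, the states at times $t,\dots,t+W-1$ are not calm, and everyone is free in the next $W$ periods. In these periods let each player $j$ play every action $b$ exactly $2K\bar y^j(b)$ times, followed by one arbitrary action. The label profile is then $K\bar y$, which everyone accepts. After $W$ further periods of recycling, the state is settled. $\square$

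As there are finitely many states, the state almost surely becomes settled, with some label profile $c$. From then on the windows of the players move as independent Markov chains. The chain of player $i$ lives on the windows with label $c^i$. These are exactly the words consisting of $2c^i(b)$ copies of each action $b$ and one extra letter.

**Claim 4.** *Every recurrent class of this chain is aperiodic.*

**Proof.** Start in the class, and recycle until the first letter of the window is the action that occurs an odd number of times. The remaining letters $z_1,\dots,z_{2K}$ then contain each $b$ exactly $2c^i(b)$ times. Let the player continue periodically with $z_1,\dots,z_{2K},z_1,\dots$. Each resulting window consists of one full period and one extra letter, so it has label $c^i$, and these moves have positive probability. Thus the window $(z_1,\dots,z_{2K},z_1)$ belongs to the class and can recur after $2K$ steps. By recycling, it can also recur after $2K+1$ steps. $\square$

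Let $T$ be the first time at which the state is settled and every window is in a recurrent class of its chain. A finite chain almost surely enters a recurrent class, so $T$ is almost surely finite. Let $\pi^i$ be the invariant distribution on the class of player $i$, and let $x^i$ be the distribution of the last letter under $\pi^i$. Claim 4, (M1) and (M2) give (1) and (5).

It remains to show that $x$ is a Nash $\varepsilon$-equilibrium. Each step shifts the window by one place, so under $\pi^i$ all $W$ letters have the same distribution. Hence $x^i(b)$ is the $\pi^i$-expectation of $n(b)/W$, and it lies in the interval
$$\Big[\frac{2c^i(b)}{2K+1},\ \frac{2c^i(b)+1}{2K+1}\Big].$$
This interval has length less than $1/K$, and it contains $c^i(b)/K$ because $0\le c^i(b)\le K$. All players accept $c$, so $c/K$ is a Nash $\varepsilon/2$-equilibrium. By (6), $x$ is a Nash $\varepsilon$-equilibrium. $\blacksquare$
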